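\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SymAME}{\mathcal{L}_{\mathrm{SymAlignMaxEnt}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Identifiability Results for Multimodal Contrastive Learning\\ with Unknown Content Dimension}
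\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal contrastive learning is commonly explained by a theorem of Daunhawer et al.\ (2023): encoders that align two modalities and maximize entropy block-identify the shared content, provided that all latents are continuous and the encoding size equals the number of content variables. We show that this statement fails as soon as there are two content variables, and that no objective depending only on the distribution of the encodings can repair it. We then prove an identifiability theorem in a considerably more general setting. If the contrastive objective is averaged over temperatures and combined with a smoothness penalty of arbitrary weight, then every local minimizer block-identifies content, for every encoding size that exceeds the content dimension. The result needs only an upper bound on that dimension, and it covers any number of modalities as well as discrete, continuous, mixed and singular latents. The condition on the encoding size is sharp. Under a quantitative form of the assumptions, we also obtain error bounds for a single temperature, finite batches, finite samples, inexact optimization and small violations of content invariance.
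\end{abstract}

\section{Introduction}

Contrastive learning trains one encoder per modality so that co-occurring observations, such as an image and its caption, receive similar encodings \citep{Oord2018,Radford2021}. A natural question is what such encoders retain. An influential answer is that they \emph{block-identify} the latent factors common to all modalities: the encoding contains all of this \emph{content} and nothing else. The answer was given for data augmentations by \citet{Kuegelgen2021} and for distinct modalities by \citet{Daunhawer2023}. It was extended to many views by \citet{Yao2024} and \citet{Vo2026}.

The theorem of \citet{Daunhawer2023} concerns global minimizers of an asymptotic objective. It assumes two modalities, continuous latents, exactly invariant content, and an encoding size equal to the number of content variables. The authors name the last four of these conditions as directions for future work. There is also a more basic obstacle. The proof infers that an encoder is invertible on content from the uniform distribution of its output, and this inference is invalid. An encoder can fold several regions of the content space onto each other and still have maximal entropy.

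In this work, we give a guarantee that rules out folding and relaxes these assumptions. The key observation is that a fold is unstable once the encoding has a spare dimension. A tiny translation of one sheet separates it from the others, and the entropy measured at all sufficiently fine resolutions then increases by a fixed amount. If the objective gives enough weight to fine resolutions, this gain exceeds the cost of the translation under a smoothness penalty. Hence a folded encoder cannot even be a local minimizer.

We review the background in Section~\ref{sec:prelim} and specify the generative process in Section~\ref{sec:process}. Section~\ref{sec:results} contains the counterexample (Theorem~\ref{th:fold}), our main identifiability result (Theorem~\ref{th:main}), and its robust counterpart (Theorem~\ref{th:robust}). We then relate the results to the literature (Section~\ref{sec:related}) and discuss their limitations (Section~\ref{sec:discussion}). All proofs are in Appendix~\ref{app:theory}.

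\section{Preliminaries}
\label{sec:prelim}

\subsection{Identifiability}

Nonlinear latent variable models are not identifiable from i.i.d.\ observations of a single view \citep{Hyvarinen1999}, but additional views can remove part of the ambiguity \citep{Gresele2019}. We consider $M\ge2$ modalities $x_1,\dots,x_M$ with values in separable metric spaces $\cX_1,\dots,\cX_M$. An \emph{encoder} is a tuple $g=(g_1,\dots,g_M)$ of locally Lipschitz maps $g_i:\cX_i\to\R^d$ with $\E\|g_i(x_i)\|^2<\infty$, and $d$ is its \emph{encoding size}. Block-identifiability asks for two properties of $g_i(x_i)$: it is a function of content, and content is a function of it. Alignment takes care of the first property. Most of this paper concerns the second.

\subsection{Contrastive Learning}

The InfoNCE loss \citep{Oord2018} splits into an alignment term and a term that can be read as an entropy estimator \citep{Wang2020}. Accordingly, \citet{Daunhawer2023} analyze
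\begin{equation}\label{eq:ame}
\SymAME(g)=\E\|g_1(x_1)-g_2(x_2)\|-\tfrac12\big(H(g_1(x_1))+H(g_2(x_2))\big),
\end{equation}
where $H$ is the differential entropy. When $d$ exceeds the content dimension, this entropy equals $-\infty$ for every smooth aligned encoder. We therefore measure entropy at a resolution $\sigma>0$. Throughout, $N$ denotes a standard Gaussian vector in $\R^d$ that is independent of all other variables, and logarithms are natural. Let
\[
J_\sigma(Y)=I(Y;Y+\sigma N)=H(Y+\sigma N)-H(\sigma N),
\qquad
\cA(g)=\binom M2^{-1}\sum_{i<j}\E\|g_i(x_i)-g_j(x_j)\|^2 .
\]
The objective at temperature $\tau=2\sigma^2$ is
\begin{equation}\label{eq:Lsigma}
\cL_\sigma(g)=\frac{\cA(g)}{2\sigma^2}-\frac1M\sum_{i=1}^M J_\sigma(g_i(x_i)).
\end{equation}
It is the large-batch limit of an InfoNCE-type loss. For i.i.d.\ copies $Y_1,\dots,Y_K$ of $Y$ and the jittered anchor $O=Y_1+\sigma N$, define
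\begin{equation}\label{eq:JK}
J_{\sigma,K}(Y)=\E\log\frac{\exp(-\|O-Y_1\|^2/\tau)}{\frac1K\sum_{l=1}^K\exp(-\|O-Y_l\|^2/\tau)} .
\end{equation}
We write $\cL_{\sigma,K}$ for \eqref{eq:Lsigma} with $J_{\sigma,K}$ in place of $J_\sigma$. The numerator in \eqref{eq:JK} contributes the constant $-d/2$. Up to constants, $\cL_{\sigma,K}$ is thus InfoNCE with Euclidean similarity, cross-modal positives, and $K-1$ negatives from the modality of a jittered anchor. Lemma~\ref{lem:J}(v) bounds its distance from $\cL_\sigma$.

\section{Generative process}
\label{sec:process}

We first recall the model of \citet{Daunhawer2023} and then state the weaker assumptions that we use.

\subsection{Latent variable model}

In the \emph{reference model}, $M=2$ and
\[
x_1=f_1(c,s,m_1),\qquad x_2=f_2(c,\tilde s,m_2),
\]
where $f_1,f_2$ are diffeomorphisms, $c\in\cC\subseteq\R^{n_c}$ is the content, $s$ is the style, and $m_1,m_2$ are modality-specific. Each block ranges over a connected open set. The density $p_c\,p_{s|c}\,p_{m_1}p_{m_2}$ is smooth and almost everywhere positive on the product of these sets. The perturbed style $\tilde s$ arises by drawing an independent index set $Q$ and resampling the coordinates $s_Q$ from a continuous density $p(\tilde s_Q|s_Q)$. Every style coordinate lies in some set $Q$ of positive probability for which this density is smooth, and positive for $\tilde s_Q$ near $s_Q$.

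Our results do not require densities or invertible mixing. We only need a content variable $c$ with values in a set $\cC\subseteq\R^{n_c}$. We say that content has \emph{dimension at most $n$} if $c$ lies almost surely (a.s.) in a countable union of compact subsets of $\cC$, each of which can be covered by $O(\rho^{-n})$ balls of radius $\rho$ as $\rho\to0$. One can take $n=n_c$ in the reference model and $n=0$ for discrete content. For mixed content, $n$ is the number of continuous coordinates, and for content on a manifold it is the dimension of the manifold. The number $n\ge0$ need not be an integer.

\subsection{Relation between modalities}

\begin{assumption}[Content is shared]\label{as:shared}
There are locally Lipschitz maps $\phi_i:\cX_i\to\R^{n_c}$ such that $\phi_i(x_i)=c$ a.s.\ for all $i$.
\end{assumption}

\begin{assumption}[Nothing else is shared]\label{as:only}
If $a_i:\cX_i\to\R$ are locally Lipschitz and $a_1(x_1)=\dots=a_M(x_M)$ a.s., then the common value equals $h(c)$ a.s.\ for some locally Lipschitz $h:\cC\to\R$.
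\end{assumption}

Intuitively, content is the common part of the modalities in the sense of \citet{Gacs1973}. The maps $\phi_i$ are unknown to the learner.

\begin{lemma}\label{lem:models}
\begin{enumerate}[(i)]
\item The reference model satisfies Assumptions~\ref{as:shared} and~\ref{as:only}.
\item Let $x_i=f_i(c,u_i)$ with measurable $f_i$, and let $f_1(\cdot,u_1)$ be locally Lipschitz on $\cC$ for every $u_1$. Suppose that the law of $(c,u)$, where $u=(u_1,\dots,u_M)$, has the same null sets as $P_c\otimes P_u$, and that $u_1,\dots,u_M$ have no nonconstant common measurable function. Then Assumption~\ref{as:only} holds.
\end{enumerate}
\end{lemma}

Part (ii) allows discrete style and modality-specific factors that depend on content. For two finite-valued variables $u_1,u_2$, its last condition says that the pairs of positive probability form a connected bipartite graph.

\section{Identifiability Results}
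\label{sec:results}

We use the definition of \citet{Kuegelgen2021} in an almost-sure form, which remains meaningful when $d\ne n_c$ \citep[cf.][]{Huang2026}.

\begin{definition}[Block-identifiability]\label{def:block}
An encoder $g$ block-identifies content if, for every $i$, there are a continuous $h_i:\cC\to\R^d$ and a Borel map $r_i$ such that $g_i(x_i)=h_i(c)$ and $r_i(h_i(c))=c$ a.s.
\end{definition}

\subsection{Maximal entropy does not imply invertibility}

Theorem~1 of \citet{Daunhawer2023} asserts that, in the reference model, all smooth minimizers $g_i:\cX_i\to(0,1)^{n_c}$ of \eqref{eq:ame} block-identify content. For a counterexample, let $c$ be uniform on $(0,1)^2$, let $\Phi$ be the standard normal distribution function, and put
\begin{equation}\label{eq:BM}
R_m(c_1,c_2)=\Big(\Phi\big(\sqrt{-2\log c_1}\,\cos 2\pi m c_2\big),\ \Phi\big(\sqrt{-2\log c_1}\,\sin 2\pi m c_2\big)\Big).
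\end{equation}
For every integer $m\ge1$, this map is real-analytic, and $R_m(c)$ is uniform on $(0,1)^2$ by the transform of \citet{Box1958}. Hence $g_i=R_m\circ\phi_i$ minimizes \eqref{eq:ame}. Yet it determines $c_2$ only modulo $1/m$. The next theorem shows that almost all information can be lost in this way. For random vectors, $\Var$ denotes the sum of the coordinate variances.

\begin{theorem}\label{th:fold}
Consider the reference model with $n_c\ge2$. Suppose that a diffeomorphism $D:\cC\to(0,1)^{n_c}$ maps $c$ to a uniform variable, as is the case for nondegenerate Gaussian content.
\begin{enumerate}[(i)]
\item For every square-integrable vector $u(c)$ and every $\varepsilon>0$, there is a smooth global minimizer $g$ of $\SymAME$ such that $\Var\E[u(c)\mid g_i(x_i)]\le\varepsilon$ for $i=1,2$.
\item Let an objective depend only on the joint law of $(g_1(x_1),g_2(x_2))$, with any encoding size and output range. If it has a minimizer among smooth encoders, then it has one that does not block-identify content.
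\end{enumerate}
\end{theorem}

The gap in the published proof is its third step, which deduces bijectivity from a uniform output law by citing \citet[Proposition~5]{Zimmermann2021}. A uniform law does not exclude several overlapping sheets, because a local diffeomorphism between open sets need not be a covering map. The same example applies to \citet[Theorem~4.4]{Kuegelgen2021}, \citet[Theorem~3.2]{Yao2024}, and the identifiability proposition of \citet{Vo2026}. The step is valid for $n_c=1$ with an everywhere positive density: a smooth map with uniform output then has no critical point and is monotone.

\subsection{Block-identifiability with unknown content dimension}

By Theorem~\ref{th:fold}(ii), the objective has to depend on the encoder itself. We add a regularizer $\Omega$ and average over resolutions:
\begin{equation}\label{eq:main}
\cL(g)=\int\cL_\sigma(g)\,\nu(d\sigma)+\Omega(g).
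\end{equation}

\begin{assumption}[Resolutions]\label{as:nu}
$\nu$ is a probability measure on $(0,1]$ with $\int\log(1/\sigma)\,\nu(d\sigma)<\infty$. There is $p>0$ such that $\nu((0,s])\ge(\log(1/s))^{-p}$ for all sufficiently small $s$.
\end{assumption}

For example, draw $\sigma=2^{-j}$, $j\ge1$, with probability proportional to $j^{-3}$. This choice does not depend on the data. For smooth $\psi:\R^{n_c}\to\R^d$, we write $g+\psi\circ\phi=(g_i+\psi\circ\phi_i)_{i}$ and $\|\psi\|_{C^k}=\max_{0\le j\le k}\sup\|D^j\psi\|$.

\begin{assumption}[Regularizer]\label{as:reg}
$\Omega$ takes values in $[0,\infty]$, and there is an integer $k\ge1$ with the following property. For every $g$ with $\Omega(g)<\infty$ there is a constant $C_g$ such that $\Omega(g+\psi\circ\phi)\le\Omega(g)+C_g\|\psi\|_{C^k}$ whenever $\|\psi\|_{C^k}\le1$.
\end{assumption}

This only asks that small smooth changes are cheap. The regularizer does not have to favor invertible maps. We call $g$ a \emph{local minimizer} if $\cL(g)<\infty$ and $\cL(g+\psi\circ\phi)\ge\cL(g)$ for all smooth $\psi$ with sufficiently small $\|\psi\|_{C^k}$. This includes all global minimizers of finite value, and all local minimizers of finite value in any topology in which these perturbations are small.

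\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:shared}--\ref{as:reg} hold, let content have dimension at most $n$, and let $d>n$. Then every local minimizer $g$ of $\cL$ block-identifies content. More precisely, there are a locally Lipschitz $h:\cC\to\R^d$ and a Borel map $r$ such that
\[
g_1(x_1)=\dots=g_M(x_M)=h(c)\qquad\text{and}\qquad r(h(c))=c\qquad\text{a.s.}
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Intuitively, excess capacity is harmless: it is not spent on style, and it allows the encoder to undo every fold. By inner regularity, $h$ is moreover a homeomorphism onto its image on compact sets of probability arbitrarily close to one. The next result shows that the theorem is not vacuous.

\begin{proposition}[Existence]\label{pr:exist}
Let Assumptions~\ref{as:shared} and~\ref{as:nu} hold. Suppose that $\E\dist(x_i,o_i)^2<\infty$ for some $o_i\in\cX_i$, and that $\min\{1,\|\phi_i(x)-\phi_i(x')\|\}\le L\dist(x,x')$ for some $L$. Then, for every $\lambda>0$, the penalty
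\[
\Omega_\lambda(g)=\lambda\sum_i\Lip(g_i)^2
\]
satisfies Assumption~\ref{as:reg}, and $\cL$ attains a finite minimum. If the $\cX_i$ are Euclidean spaces and the $\phi_i$ have bounded first and second derivatives, the same holds for $\Omega_\lambda(g)+\lambda\sum_i\Lip(Dg_i)^2$, and the minimizers are then $C^1$.
\end{proposition}

The constant $L$ need not be known. Every instance of the reference model satisfies the conditions in a suitable metric. Take a continuous $\omega_i>0$ with $\|D\phi_i\|=O(\omega_i)$, and let $\dist$ be the $\omega_i$-weighted path length on $\cX_i$, truncated at one. The learner thus needs at most a growth bound on $D\phi_i$.

The number of content variables, which was an input to the earlier theorem, can now be read off from the result.

\begin{corollary}\label{co:rank}
In the reference model, every $C^1$ encoder covered by Theorem~\ref{th:main} satisfies $n_c=\max_{x}\rank Dg_i(x)$ for $i=1,2$.
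\end{corollary}

Theorem~\ref{th:main} uses one spare dimension. It also gives alignment infinite weight, since $\int\sigma^{-2}\nu(d\sigma)=\infty$. Neither feature can be avoided in general.

\begin{proposition}[Sharpness]\label{pr:sharp}
\begin{enumerate}[(i)]
\item Let $x_1=x_2=c$ be uniform on the sphere $S^n\subset\R^{n+1}$. If $d\le n$, no $C^1$ encoder block-identifies content.
\item Let $c,s,s'$ be independent standard Gaussians. Under $P_\varepsilon$, let $x_1=(c,s)$ and $x_2=(c,\tilde s)$, where $\tilde s=s'$ with probability $\varepsilon$ and $\tilde s=s$ otherwise. The content is $c$ for $\varepsilon>0$ and $(c,s)$ for $\varepsilon=0$. Let $\mathcal R_\varepsilon(g)$ be a fixed function of the joint law of the encodings under $P_\varepsilon$, plus a fixed regularizer. If $\mathcal R_\varepsilon(g)\to\mathcal R_0(g)$ as $\varepsilon\downarrow0$ for every $g$, then for some $\varepsilon\in[0,1]$ either no minimizer exists or some minimizer fails to block-identify content.
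\end{enumerate}
\end{proposition}

\subsection{Finite samples and violations of invariance}

For a single temperature, the alignment weight is finite and we obtain approximate identifiability. This requires a quantitative form of Assumption~\ref{as:only}.

\begin{assumption}[Quantitative model]\label{as:quant}
Assumption~\ref{as:shared} holds, and there is $B\ge1$ with the following properties. The sets $\cX_i$ and $\cC$ have diameter at most $B$, the maps $\phi_i$ are $B$-Lipschitz, and $\cC$ can be covered by $B\rho^{-n}$ balls of radius $\rho$ for all $\rho\in(0,1]$. For every Lipschitz encoder $g$ there is $h:\R^{n_c}\to\R^d$ such that
\begin{equation}\label{eq:gap}
\Lip(h)\le B\max_i\Lip(g_i)\qquad\text{and}\qquad \E\|g_i(x_i)-h(c)\|^2\le B\,\cA(g)\quad\text{for all }i.
\end{equation}
\end{assumption}

For example, \eqref{eq:gap} holds if $M=2$ and $x_i=f_i(c,u_i)$, where $f_1$ is uniformly Lipschitz in $c$, and $(u_1,u_2)$ is independent of $c$ and has maximal correlation less than one (Appendix~\ref{app:models}). A causal effect of content on style can be absorbed into the $f_i$.

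Let $P$ be the law of $(x_1,\dots,x_M)$. The encoder is trained on another law $\widehat P$ on $\prod_i\cX_i$, which need not have any invariant content. Hats denote quantities computed under $\widehat P$, and $W_2$ is the Wasserstein distance for the metric $(\sum_i\dist(x_i,x_i')^2)^{1/2}$.

\begin{theorem}\label{th:robust}
Let $P$ satisfy Assumption~\ref{as:quant}, let $d>n$ and $\lambda>0$, and put $\theta=(d-n)/(3d+1)$. There is a constant $C=C(B,M,d,n,n_c,\lambda)$ for which the following holds. Let $\sigma\in(0,1/2]$, $K\ge\sigma^{-d-1}$ and $W_2(\widehat P,P)\le\sigma^2$. Let $g$ minimize $\widehat\cL_{\sigma,K}+\Omega_\lambda$ up to an additive error $\sigma$. Then there are a $C$-Lipschitz map $h$ and Borel maps $r_i,r$ such that, under $P$ and for all $i$,
\begin{align}
\E\|g_i(x_i)-h(c)\|^2&\le C\sigma^2,\label{eq:r1}\\
\E\|c-r_i(g_i(x_i)+\sigma N)\|^2&\le C\sigma^{\theta},\label{eq:r2}\\
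\E\|c-r(h(c))\|^2&\le C/\log(1/\sigma).\label{eq:r3}
\end{align}
\end{theorem}

By \eqref{eq:r1}, style and modality-specific factors enter the encoding only at the scale $\sigma$. By \eqref{eq:r2}, content can be decoded even after noise of that scale is added. By \eqref{eq:r3}, the content part $h$ is itself approximately invertible.

The condition on $\widehat P$ covers sampling error and corrupted data. For the empirical law of $m$ samples in a bounded subset of $\R^\ell$, one has $\E W_2^2=O(m^{-2/\max\{\ell,5\}})$ \citep{Fournier2015}, so a sample size polynomial in $1/\sigma$ suffices with any fixed confidence. If a fraction $\varepsilon$ of the tuples is mismatched or occluded in an arbitrary way, then $W_2\le B\sqrt{M\varepsilon}$.

\section{Related work}
\label{sec:related}

\paragraph{Content-style identifiability}
The closest results are those of \citet{Kuegelgen2021}, \citet{Daunhawer2023}, \citet{Yao2024} and \citet{Vo2026}. Our proof that aligned encoders ignore style (Lemma~\ref{lem:models}(i)) follows the argument of the first two. \citet{Yao2024} also treat an unknown content size, but they need the latent dimension of each view and again obtain invertibility from uniformity. Other works build invertibility into the learned model. \citet{Lyu2022} use invertible encoders and independent latent groups. \citet{Shrestha2025} and \citet{Huang2026} allow overspecified dimensions in multi-domain settings, using generative models and autoencoders respectively. Theorem~\ref{th:main} needs neither a decoder nor an invertibility constraint.

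\paragraph{Multimodal contrastive learning}
\citet{Gui2025} show that InfoNCE with a learned temperature adapts to an intrinsic dimension. They work with measurable encoders, assume that aligned encoders of maximal mutual information exist, and do not derive the recovery of a given content variable. \citet{Mikulasch2026} argue that entropy maximization discourages folding and note that it can fail to do so under misspecification. \citet{Gilligan2026} bound what imperfectly aligned representations can store about partially preserved factors. We are not aware of an earlier exact guarantee for local minimizers of a decoder-free objective with unknown content dimension.

\paragraph{Infomax and embedding theorems}
Maximizing the information in noisy outputs goes back to \citet{Linsker1988}; see \citet{Butakov2025} for a contrastive version. Varying the temperature during training was proposed by \citet{Kukleva2023}. The information lost by a many-to-one map is the folding entropy of \citet{Ruelle1996}. The use of random perturbations to remove self-intersections comes from \citet{Sauer1991}. The threshold $d>n$ for almost-sure injectivity of \emph{typical} maps is known from analog compression and probabilistic embedding theorems \citep{Alberti2019,Baranski2020}. Those results do not apply to minimizers, which need not be typical. Our contribution is to show that the objective forces injectivity at the same threshold. Proposition~\ref{pr:sharp}(ii) rests on the familiar discontinuity of common information \citep{Gacs1973,Witsenhausen1975}.

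\section{Discussion}
\label{sec:discussion}

\paragraph{Implications and scope}
Theorem~\ref{th:fold} does not say that trained networks fold the content space. It says that alignment and entropy alone cannot explain why they do not. Theorems~\ref{th:main} and~\ref{th:robust} identify ingredients that suffice: a spare dimension, low temperatures, and a smoothness penalty. They also suggest a different way to choose the encoding size. One can pick it generously and use the temperature to suppress style.

\paragraph{Limitations and outlook}
First, our objective differs from \eqref{eq:ame}, as it must by Theorem~\ref{th:fold}. It retains one entropy term per modality, and we make no claim about losses whose negatives come only from the other modality. Second, invertibility holds almost surely and not at every point. Third, exact identifiability is a population statement in which alignment acts as a constraint. The finite version needs the stronger Assumption~\ref{as:quant}, and we do not expect its exponents to be optimal. Finally, our results are theoretical and concern minimizers over function classes. They do not show that a particular training algorithm reaches one.

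\section{Conclusion}

We showed that the standard identifiability theorem for multimodal contrastive learning fails for two or more content variables, and we replaced it with a result of wider scope. With a regularizer and a mixture of temperatures, every local minimizer block-identifies content once the encoding size exceeds the content dimension. This holds for any number of modalities and for discrete as well as continuous latents, and an approximate version holds for finite and corrupted data.

\appendix
\section{Theory}
\label{app:theory}

\subsection{Properties of the generative process}
\label{app:models}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
(i) Assumption~\ref{as:shared} holds with $\phi_i=(f_i^{-1})_{1:n_c}$. Let $a_1(x_1)=a_2(x_2)$ a.s., and put $b_i=a_i\circ f_i$. By continuity, $b_1(c,s,m_1)=b_2(c,\tilde s,m_2)$ on the support of the latent law. Fix a style coordinate $l$ and a set $Q\ni l$ as in the model. The support contains every point at which $\tilde s$ agrees with $s$ outside $Q$ and $p(\tilde s_Q|s_Q)>0$.

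Taking $\tilde s=s$ gives $b_1(c,s,m_1)=b_2(c,s,m_2)$ for all arguments; without style variables this is immediate. Both sides are therefore a function $e(c,s)$. Taking $\tilde s$ to be a small change of $s$ in coordinate $l$ shows that $\partial e/\partial s_l$ exists and vanishes everywhere. This holds for every $l$, and the style space is open and connected. Hence $e(c,s)=h(c)$ everywhere, where $h=b_1(\cdot,s_0,m_0)$ for arbitrary fixed $s_0,m_0$. This map is locally Lipschitz.

(ii) The values $a_i(f_i(c,u_i))$ agree $P_c\otimes P_u$-almost everywhere. By Fubini's theorem, for $P_c$-almost every $c$ they define a common function of $u_1,\dots,u_M$, so they equal a constant $h_0(c)$ for $P_u$-almost every $u$. By Fubini's theorem again, there is $u_1^0$ with $h_0(c)=a_1(f_1(c,u_1^0))$ for $P_c$-almost every $c$. The right-hand side is locally Lipschitz.
\end{proof}

\paragraph{A sufficient condition for \eqref{eq:gap}.}
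Consider the example after Assumption~\ref{as:quant}, with maximal correlation $\kappa<1$. Let $\mu_i(c)$ and $v_i(c)$ be the conditional mean and variance of $g_i(x_i)$ given $c$. Then
\[
\cA(g)\ge\E\big[\|\mu_1-\mu_2\|^2+(1-\kappa)(v_1+v_2)\big].
\]
So $h=\mu_1$ satisfies $\E\|g_i(x_i)-h(c)\|^2\le\cA(g)/(1-\kappa)$ for $i=1,2$. Since $h(c)=\E_{u_1}g_1(f_1(c,u_1))$, it has Lipschitz constant $O(\Lip(g_1))$ on $\cC$, and it extends to $\R^{n_c}$ by Kirszbraun's theorem.

\subsection{Proof of Theorem~\ref{th:fold}}

\begin{proof}
We construct a smooth $T:\cC\to\cC$ such that $T(c)$ has the law of $c$ and $\Var\E[u(c)\mid T(c)]\le\varepsilon$.

\paragraph{Step 1.}
Let $U$ be uniform on $(0,1)^{n_c}$ and let $F(U)$ be a square-integrable vector. By the Efron--Stein inequality, $\Var F(U)\le\sum_j\E\|F(U)-\E[F(U)\mid U_{-j}]\|^2$. Hence some $j$ satisfies
\[
\Var\E[F(U)\mid U_{-j}]\le(1-1/n_c)\Var F(U).
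\]
Choose $j'\ne j$. Let $R$ apply \eqref{eq:BM} to the coordinates $(U_{j'},U_j)$ and fix the others. Then $R$ is smooth, $R(U)$ is uniform, and $R(U)$ generates the same $\sigma$-algebra as $(U_{-j},\,mU_j\bmod1)$. Conditioning on $R(U)$ thus retains exactly those Fourier modes of $F$ in coordinate $j$ whose frequency is divisible by $m$. As $m\to\infty$, it follows that $\E[F(U)\mid R(U)]\to\E[F(U)\mid U_{-j}]$ in $L^2$. For large $m$ we obtain
\[
\E[F(U)\mid R(U)]=F'(R(U)),\qquad \Var F'(U)\le\big(1-\tfrac1{2n_c}\big)\Var F(U).
\]

\paragraph{Step 2.}
Start with $U=D(c)$ and $F=u\circ D^{-1}$. Apply Step~1 to $F$, then to $F'$, and so on. By the tower property, a finite composition $\bar R$ of such maps satisfies $\Var\E[u(c)\mid\bar R(U)]\le\varepsilon$. Put $T=D^{-1}\circ\bar R\circ D$.

\paragraph{Step 3.}
Entropy on the unit cube is at most zero, so $\SymAME\ge0$. The encoders $g_i=D\circ T\circ\phi_i$ are aligned and have uniform outputs, so they attain this bound. This proves (i).

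For (ii), let $g$ be a smooth minimizer. If it does not block-identify content, we are done. Otherwise $g_i(x_i)=h_i(c)$ a.s. The latents of each modality have full support, so $h_i=g_i\circ f_i(\cdot,s_0,m_0)$ by continuity, and $h_i$ is smooth. The encoders $h_i\circ T\circ\phi_i$ have the same joint output law as $g$ and are therefore minimizers. If $T$ is constructed for a bounded $u$ with $\Var u(c)>\varepsilon$, then $c$ is not a.s.\ a function of $T(c)$, so these encoders do not block-identify content.
\end{proof}

\subsection{Two lemmas on entropy at finite resolution}

We use the chain rule, data processing, Fano's inequality and the Gaussian capacity bound \citep{Cover2006}. We write $H_2$ for the binary entropy function, which satisfies $H_2(b)\le b\log(e/b)$. The first lemma collects standard facts; see \citet{Polyanskiy2016} for bounds of type (ii) and \citet{Poole2019} for the lower bound in (v).

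\begin{lemma}\label{lem:J}
Let $Y,Y'$ be square-integrable vectors in $\R^d$, and let $0<\sigma\le1$.
\begin{enumerate}[(i)]
\item $J_\sigma$ is translation invariant, $0\le J_\sigma(Y)\le\frac d2\log\big(1+\frac{\E\|Y\|^2}{d\sigma^2}\big)$, and $J_\sigma(sY)=J_{\sigma/s}(Y)\le J_\sigma(Y)+d\log s$ for $s\ge1$.
\item $|J_\sigma(Y)-J_\sigma(Y')|\le\sqrt d\,(\E\|Y-Y'\|^2)^{1/2}/\sigma$.
\item If $Y=Y'$ outside an event of probability $b$, then $J_\sigma(Y)-J_\sigma(Y')\le Cb\log\frac e{b\sigma}$, where $C$ depends only on $d$ and an upper bound on $\Var Y$.
\item For a $\{0,1\}$-valued variable $A$ and a fixed $v\in\R^d$,
\[
J_\sigma(Y+Av)-J_\sigma(Y)=H(A\mid Y+\sigma N)-H(A\mid Y+Av+\sigma N).
\]
\item If $Y$ lies in a ball of radius $R$, then $0\le J_\sigma(Y)-J_{\sigma,K}(Y)\le C_d(1+R/\sigma)^d/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound on $J_\sigma(Y)$ is the capacity bound. The scaling inequality follows from $H(Y+\sigma N/s)\le H(Y+\sigma N)$.

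(ii) Let $\delta^2=\E\|Y-Y'\|^2>0$ and $\beta>0$. Split $\sigma N$ into independent Gaussians with variances $\sigma_1^2=\sigma^2/(1+\beta)$ and $\sigma_2^2=\sigma^2\beta/(1+\beta)$. Then $Y+\sigma N$ is the sum of two observations, of $Y'$ and of $Y-Y'$, with independent noises. Data processing and (i) give
\[
J_\sigma(Y)\le J_{\sigma_1}(Y')+J_{\sigma_2}(Y-Y')\le J_\sigma(Y')+\frac{d\beta}2+\frac{\delta^2}{2\beta\sigma^2}+\frac{\delta^2}{2\sigma^2}.
\]
For $\beta=\delta/(\sqrt d\,\sigma)$, the excess is $\sqrt d\,\delta/\sigma+\delta^2/(2\sigma^2)$. Apply this bound to $m$ equal steps along the segment from $Y'$ to $Y$. The quadratic terms sum to $\delta^2/(2m\sigma^2)$, which vanishes as $m\to\infty$. Then exchange $Y$ and $Y'$.

(iii) Let $E$ be the event. Translating both vectors, assume $\E Y=0$. The chain rule gives
\[
J_\sigma(Y)\le H_2(b)+(1-b)J_\sigma(Y\mid E^c)+bJ_\sigma(Y\mid E),
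\qquad J_\sigma(Y')\ge(1-b)J_\sigma(Y\mid E^c),
\]
where conditioning refers to the conditional law. By (i), $J_\sigma(Y\mid E)\le\frac d2\log(1+\Var Y/(bd\sigma^2))$. The claim follows.

(iv) With $O_v=Y+Av+\sigma N$, we have $J_\sigma(Y+Av)=I((A,Y);O_v)=I(A;O_v)+I(Y;O_v\mid A)$. The last term does not depend on $v$. Subtract the same identity for $v=0$.

(v) Let $\gamma$ be the density of $\sigma N$, let $p(z)=\E\gamma(z-Y)$, and let $\hat p(z)=\frac1K\sum_l\gamma(z-Y_l)$. The difference equals $\E\log(\hat p(O)/p(O))$. By symmetry, the index of the anchor may be chosen uniformly at random. Then $O$ has density $\hat p$ given the batch, so the difference is an expected Kullback--Leibler divergence and is nonnegative.

For the upper bound, $\E[\gamma(O-Y_l)/p(O)]=1$ for $l\ge2$. With the supremum taken over the ball,
\[
\E\frac{\gamma(O-Y_1)}{p(O)}=\int\frac{\E\gamma(z-Y)^2}{p(z)}\,dz\le\int\sup_y\gamma(z-y)\,dz\le C_d(1+R/\sigma)^d .
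\]
Jensen's inequality and $\log(1+x)\le x$ finish the proof.
\end{proof}

The second lemma is where the spare dimension enters. It applies to a random translation of the part of the encoding on which $A=1$.

\begin{lemma}\label{lem:sep}
Let $A$ be $\{0,1\}$-valued, and let $V$ be uniform on the centered ball of radius $t$ in $\R^d$ and independent of $(A,Y,N)$. Then
\begin{equation}\label{eq:gain}
\E_V J_\sigma(Y+AV)-J_\sigma(Y)\ge H(A\mid Y+\sigma N)-H(A\mid Y+AV+\sigma N),
\end{equation}
where $J_\sigma$ is evaluated for fixed $V$ and then averaged. If $S$ is a union of $\mathcal N$ balls of radius $\rho$ and $\Prob(Y+\sigma N\notin S)\le\eta$, then
\begin{equation}\label{eq:fano}
H(A\mid Y+AV+\sigma N)\le H_2\big(\min\{\tfrac12,\ \eta+\mathcal N(\rho/t)^d\}\big).
\end{equation}
\end{lemma}

\begin{proof}
Average Lemma~\ref{lem:J}(iv) over $V$. Removing $V$ from the conditioning can only increase the last entropy, which gives \eqref{eq:gain}. For \eqref{eq:fano}, guess $A=0$ exactly when $Y+AV+\sigma N\in S$. An error with $A=0$ has probability at most $\eta$. An error with $A=1$ requires $V\in S-Y-\sigma N$. Given $(A,Y,N)$, this has probability at most $\mathcal N(\rho/t)^d$ by comparing volumes. Now apply Fano's inequality.
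\end{proof}

In the next proofs, $\chi:\R\to[0,1]$ is a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a coordinate $j$, a threshold $a$ and a width $w\in(0,1]$, we put
\begin{equation}\label{eq:step}
A=\mathbf 1\{c_j>a\},\qquad \psi_v(c)=\chi\Big(\frac{c_j-a}w\Big)v,\qquad b=\Prob(a<c_j<a+w).
\end{equation}
Then $\|\psi_v\|_{C^k}\le C_k\|v\|w^{-k}$, and $\psi_v(c)=Av$ outside an event of probability $b$. By Assumption~\ref{as:shared}, adding $\psi_v\circ\phi$ to an encoder does not change $\cA$.

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}
The proof has four steps. Step~1 shows that the encoding is a function of content. Step~2 shows that, if content cannot be recovered, then some threshold event $A$ cannot be recovered. In Step~3, we translate the encoding on this event by at most $t$ and gain at least an inverse power of $\log(1/t)$. In Step~4, we smooth the translation at a cost that is polynomially small in $t$. We write $F(s)=\nu((0,s])$.

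\paragraph{Step 1.}
By Lemma~\ref{lem:J}(i) and Assumption~\ref{as:nu}, the entropy terms are $\nu$-integrable for every encoder. On the other hand, $\int\sigma^{-2}\nu(d\sigma)\ge s^{-2}F(s)\to\infty$ as $s\to0$. Thus $\cL(g)<\infty$ implies $\cA(g)=0$ and $\Omega(g)<\infty$. Applying Assumption~\ref{as:only} to each coordinate gives a locally Lipschitz $h$ with
\[
Y:=g_1(x_1)=\dots=g_M(x_M)=h(c)\quad\text{a.s.}
\]

\paragraph{Step 2.}
The distribution function of each $c_j$ is differentiable at Lebesgue-almost every point. Choose a countable dense set of such points $a$. If $H(\mathbf 1\{c_j>a\}\mid Y)=0$ for all $j$ and all these $a$, then each of the indicators is a.s.\ a Borel function of $Y$. Hence so is $c$, and the theorem follows.

Suppose, for a contradiction, that this is not the case. Then there are $j$ and $a$ such that, in the notation of \eqref{eq:step},
\[
\Delta:=H(A\mid Y)>0\qquad\text{and}\qquad b=O(w)\ \text{ as }w\to0.
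\]

\paragraph{Step 3.}
For $t\in(0,1)$, let $V$ be as in Lemma~\ref{lem:sep}, and define
\[
G_t(\sigma)=\E_VJ_\sigma(Y+AV)-J_\sigma(Y),\qquad e_t(\sigma)=H(A\mid Y+AV+\sigma N).
\]
By \eqref{eq:gain} and data processing, $G_t(\sigma)\ge\Delta-e_t(\sigma)$. Put $q=(d+1)/(d-n)>1$. We bound $G_t$ in three ranges, where $o(1)$ refers to $t\to0$ and is uniform in $\sigma$.

\emph{Coarse resolutions, $\sigma>\sqrt t$.} Lemma~\ref{lem:J}(ii) gives $G_t(\sigma)\ge-\sqrt d\,t/\sigma\ge-\sqrt{dt}$.

\emph{Intermediate resolutions, $t^q<\sigma\le\sqrt t$.} Along any sequence with $t\to0$ and $\sigma\le\sqrt t$, the pair $(A,Y+AV+\sigma N)$ converges in law to $(A,Y)$. Mutual information is lower semicontinuous under convergence in law \citep{Posner1975}, and $H(A)$ is fixed. Hence $e_t(\sigma)\le\Delta+o(1)$, and so $G_t(\sigma)\ge-o(1)$.

\emph{Fine resolutions, $\sigma\le t^q$.} Fix $\eta>0$. A finite union of the sets in the definition of dimension gives a compact $\cC_0\subseteq\cC$ with $\Prob(c\notin\cC_0)\le\eta$ that can be covered by $O(\rho^{-n})$ balls of radius $\rho$. The map $h$ is Lipschitz on $\cC_0$, so $h(\cC_0)$ can be covered by $O(\sigma^{-n})$ balls of radius $\sigma$. Choose $R$ with $\Prob(\|N\|>R)\le\eta$, enlarge these balls to radius $(R+1)\sigma$, and call their union $S$. Then $\Prob(Y+\sigma N\notin S)\le2\eta$. The argument of $H_2$ in \eqref{eq:fano} is therefore at most
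\[
2\eta+C_\eta\,\sigma^{d-n}t^{-d}\le2\eta+C_\eta\,t .
\]
Since $\eta$ is arbitrary, $e_t(\sigma)=o(1)$, and so $G_t(\sigma)\ge\Delta-o(1)$.

Integrating the three bounds yields
\begin{equation}\label{eq:three}
\int G_t\,d\nu\ge(\Delta-o(1))F(t^q)-o(1)F(\sqrt t)-\sqrt{dt}.
\end{equation}
We claim that $\limsup_{s\to0}F(s^{2q})/F(s)>0$. Otherwise, there is a small $s_0$ such that the ratio is at most $\frac12(2q)^{-p}$ for all $s\le s_0$. Iterating gives $F(s_0^{(2q)^m})\le2^{-m}(2q)^{-pm}$ for all $m$. But Assumption~\ref{as:nu} bounds the left-hand side from below by $(2q)^{-pm}(\log(1/s_0))^{-p}$, which is impossible for large $m$.

Consequently, there is a sequence $t\to0$ along which $F(\sqrt t)=O(F(t^q))$. Far enough along this sequence, \eqref{eq:three} and Assumption~\ref{as:nu} give
\begin{equation}\label{eq:polylog}
\int G_t\,d\nu\ge\frac\Delta2\big(q\log(1/t)\big)^{-p}-\sqrt{dt}.
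\end{equation}

\paragraph{Step 4.}
Take $w=t^{1/(k+1)}$ in \eqref{eq:step}, and let $g^v=g+\psi_v\circ\phi$ for $\|v\|\le t$. Then $\|\psi_v\|_{C^k}=O(w)$. The encoder $g^v$ is aligned, and $\Omega(g^v)\le\Omega(g)+O(w)$ by Assumption~\ref{as:reg}. By Lemma~\ref{lem:J}(iii), $b=O(w)$, and the integrability of $\log(1/\sigma)$,
\[
\int\big(J_\sigma(Y+Av)-J_\sigma(Y+\psi_v(c))\big)\,\nu(d\sigma)\le O\big(w\log(1/w)\big)
\]
uniformly in $v$. We average over $v=V$ and use \eqref{eq:polylog} to get
\[
\E_V\cL(g^V)-\cL(g)\le-\frac\Delta2\big(q\log(1/t)\big)^{-p}+\sqrt{dt}+O\big(t^{1/(k+1)}\log(1/t)\big).
\]
The right-hand side is negative for all sufficiently small $t$ in the sequence. For each such $t$, some $v$ satisfies $\cL(g^v)<\cL(g)$, while $\|\psi_v\|_{C^k}=O(t^{1/(k+1)})\to0$. This contradicts local minimality.
\end{proof}

\subsection{Existence, rank and sharpness}

\begin{proof}[Proof of Proposition~\ref{pr:exist}]
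We have $\|\psi(y)-\psi(y')\|\le2\|\psi\|_{C^1}\min\{1,\|y-y'\|\}$. Hence $\Lip(\psi\circ\phi_i)\le2L\|\psi\|_{C^1}$, which gives Assumption~\ref{as:reg} with $k=1$.

An encoder that maps everything to zero has value $0$. If $\cL(g)\le0$, then $g$ is aligned by Step~1 above. With $\Lambda=\max_i\Lip(g_i)$, Lemma~\ref{lem:J}(i) gives $\cL(g)\ge\lambda\Lambda^2-d\log(1+\Lambda)-C$. So the infimum is finite, and there is a minimizing sequence of aligned encoders with bounded $\Lambda$.

Subtract the common mean of the encodings, which does not change $\cL$. Then $\|g_i(x)\|\le C(1+\dist(x,o_i))$ along the sequence. By separability and a diagonal argument, a subsequence converges pointwise, and hence in $L^2$ by dominated convergence. The limit is aligned. Each $J_\sigma$ converges by Lemma~\ref{lem:J}(ii), and the integrals over $\sigma$ converge by Lemma~\ref{lem:J}(i) and dominated convergence. Lipschitz constants are lower semicontinuous under pointwise limits, so the limit is a minimizer.

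For the second penalty, the chain rule gives $\Lip(D(\psi\circ\phi_i))=O(\|\psi\|_{C^2})$, so Assumption~\ref{as:reg} holds with $k=2$. The derivatives along a minimizing sequence are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, they converge locally uniformly along a further subsequence, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:rank}]
By the proof of Lemma~\ref{lem:models}(i), $g_i=h\circ\phi_i$ everywhere, with $h$ of class $C^1$. Since $\phi_i$ is a submersion onto $\cC$, the maps $g_i$ and $h$ have the same maximal rank, which is at most $n_c$. Suppose it is smaller. The maximal rank is attained on a nonempty open set, so the rank theorem gives local coordinates in which $h$ ignores one coordinate. By Fubini's theorem, every set of full measure meets some line in this direction in more than one point. This contradicts the almost-sure injectivity of $h$.
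\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
(i) Suppose that a $C^1$ map $h:S^n\to\R^d$ is injective on a set $E$ of full measure. By the preceding argument, $h$ has rank $n$ somewhere. Hence $d=n$, and the image of $h$ has nonempty interior. The set $h(S^n\setminus E)$ is null because $h$ is Lipschitz, and the critical values are null by Sard's theorem. Thus some regular value has exactly one preimage. However, the parity of the number of preimages is the same for all regular values, and it is even for points outside the compact image. This is a contradiction.

(ii) Suppose that for every $\varepsilon$ there is a minimizer $g^\varepsilon$ and that all minimizers block-identify content. The marginal laws of $x_1$ and $x_2$ do not depend on $\varepsilon$. For $\varepsilon>0$, the encodings of $g^\varepsilon$ are therefore functions of $c$ under every $P_{\varepsilon'}$, and $\mathcal R_{\varepsilon'}(g^\varepsilon)$ does not depend on $\varepsilon'$. For every $g$ and every $\varepsilon>0$,
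\[
\mathcal R_\varepsilon(g)\ge\mathcal R_\varepsilon(g^\varepsilon)=\mathcal R_1(g^\varepsilon)\ge\mathcal R_1(g^1)=\mathcal R_0(g^1).
\]
Letting $\varepsilon\downarrow0$ shows that $g^1$ minimizes $\mathcal R_0$. It ignores $s$, which is part of the content under $P_0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:robust}}

\begin{proof}
We first bound the Lipschitz constants and the alignment error. We then use the translation argument for all thresholds, and finally construct the decoders. The constant $C$ may change from line to line and depends only on $B,M,d,n,n_c,\lambda$. We write $Y_i=g_i(x_i)$.

\paragraph{Step 1.}
For any Lipschitz encoder, put $\Lambda=\max_i\Lip(g_i)$, $\alpha=\sqrt{\cA(g)}/\sigma$ and $\hat\alpha=\sqrt{\widehat\cA(g)}/\sigma$. Couple $P$ and $\widehat P$ at a cost arbitrarily close to $W_2(\widehat P,P)\le\sigma^2$. Minkowski's inequality and Lemma~\ref{lem:J}(ii),(v) give
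\begin{equation}\label{eq:transfer}
|\alpha-\hat\alpha|\le2\Lambda\sigma,\qquad
|J_\sigma(Y_i)-\widehat J_\sigma(Y_i)|\le\sqrt d\,\Lambda\sigma,\qquad
0\le\widehat J_\sigma(Y_i)-\widehat J_{\sigma,K}(Y_i)\le C(1+\Lambda)^d\sigma .
\end{equation}
The last bound uses $K\ge\sigma^{-d-1}$ and the fact that $g_i$ takes values in a ball of radius $B\Lambda$.

Now let $g$ be the approximate minimizer, and let $h$ be given by \eqref{eq:gap}. Lemma~\ref{lem:J}(ii) yields $J_\sigma(Y_i)\le J_\sigma(h(c))+C\alpha$. Together with \eqref{eq:transfer},
\[
\widehat\cL_{\sigma,K}(g)+\Omega_\lambda(g)\ge\tfrac12\hat\alpha^2+\lambda\Lambda^2-J_\sigma(h(c))-C(\hat\alpha+\Lambda).
\]
The encoder $g^\circ_i=h\circ\phi_i/(1+B^2\Lambda)$ is $1$-Lipschitz and aligned under $P$. By \eqref{eq:transfer} and the scaling bound in Lemma~\ref{lem:J}(i),
\[
\widehat\cL_{\sigma,K}(g^\circ)+\Omega_\lambda(g^\circ)\le-J_\sigma(h(c))+d\log(1+B^2\Lambda)+C.
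\]
Approximate minimality gives $\frac12\hat\alpha^2+\lambda\Lambda^2\le C(1+\hat\alpha+\Lambda)$. Hence $\Lambda$, $\hat\alpha$ and $\alpha$ are at most $C$. By \eqref{eq:gap}, this proves \eqref{eq:r1} and $\Lip(h)\le C$.

\paragraph{Step 2.}
Set
\[
\theta_0=\frac{2(d-n)}{5d-n+2}\in(\theta,1),\qquad w=\sigma^{\theta_0},\qquad t=w^2,\qquad\rho=\frac\sigma{\sqrt w}.
\]
Then $\sigma\le w\le1$, $\rho\le1$ and $\rho^{d-n}t^{-d}=w$. Fix $j$ and $a$, and write $A_a$ and $b_a$ for the quantities in \eqref{eq:step}. For $\|v\|\le t$, the encoder $g^v=g+\psi_v\circ\phi$ satisfies $\cA(g^v)=\cA(g)$ and $\Lip(g_i^v)\le\Lip(g_i)+Cw$. By Step~1 and \eqref{eq:transfer}, we have $|\widehat\cL_{\sigma,K}-\cL_\sigma|\le C\sigma$ at both $g$ and $g^v$. Approximate minimality therefore implies
\[
\sum_i\big(J_\sigma(Y_i+\psi_v(c))-J_\sigma(Y_i)\big)\le Cw.
\]
We replace $\psi_v(c)$ by $A_av$ using Lemma~\ref{lem:J}(iii), average over $v=V$, and apply \eqref{eq:gain}. This gives
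\begin{equation}\label{eq:thr}
\sum_iH(A_a\mid Y_i+\sigma N)\le\sum_iH(A_a\mid Y_i+A_aV+\sigma N)+Cw+Cb_a\log\frac e{b_a\sigma}.
\end{equation}

The $\rho$-neighborhood of $h(\cC)$ lies in a union $S$ of $C\rho^{-n}$ balls of radius $C\rho$. By \eqref{eq:r1} and Markov's inequality, $\Prob(Y_i+\sigma N\notin S)\le C\sigma^2/\rho^2=Cw$. Since $\rho^{d-n}t^{-d}=w$, \eqref{eq:fano} bounds each entropy on the right of \eqref{eq:thr} by $Cw\log(1/\sigma)$.

We integrate \eqref{eq:thr} over $a$ in an interval of length $B$ that contains the values of $c_j$. Outside this interval, $A_a$ is constant. Using $\int b_a\,da\le w$ and $b\log(1/b)\le b\log(1/w)+w$, we obtain for all $i$ and $j$ that
\begin{equation}\label{eq:int}
\int_\R H(A_a\mid Y_i+\sigma N)\,da\le Cw\log(1/\sigma)\le C\sigma^\theta .
\end{equation}

\paragraph{Step 3.}
Let $O_i=Y_i+\sigma N$, and let $r_i(o)=\E[c\mid O_i=o]$, which takes values in the closed convex hull of $\cC$. Let $c'$ be a conditionally independent copy of $c$ given $O_i$, and put $\pi_a=\Prob(c_j>a\mid O_i)$. Since $2\pi(1-\pi)\le H_2(\pi)$, \eqref{eq:int} gives
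\[
\E|c_j-c_j'|=\int_\R\E\big[2\pi_a(1-\pi_a)\big]\,da\le C\sigma^\theta .
\]
Hence $\E\|c-r_i(O_i)\|^2=\frac12\E\|c-c'\|^2\le\frac B2\sum_j\E|c_j-c_j'|\le C\sigma^\theta$. This is \eqref{eq:r2}.

\paragraph{Step 4.}
Let $Q_h$ and $Q_g$ be the laws of $(c,h(c)+\sigma N)$ and $(c,Y_1+\sigma N)$. Conditioning on $x_1$ and using data processing,
\[
\mathrm{KL}(Q_h\|Q_g)\le\frac{\E\|Y_1-h(c)\|^2}{2\sigma^2}\le C.
\]
Let $Z(c,o)=\|c-r_1(o)\|^2/B^2\in[0,1]$ and $s=\theta\log(1/\sigma)$. The Donsker--Varadhan inequality, the bound $e^{sZ}\le1+e^sZ$, and \eqref{eq:r2} give
\[
s\,\E_{Q_h}Z\le\mathrm{KL}(Q_h\|Q_g)+\log\E_{Q_g}e^{sZ}\le C+\log\big(1+e^s\,\E_{Q_g}Z\big)\le C.
\]
Finally, put $r(y)=\E\,r_1(y+\sigma N)$. By Jensen's inequality, $\E\|c-r(h(c))\|^2\le B^2\,\E_{Q_h}Z\le C/\log(1/\sigma)$. This is \eqref{eq:r3} and completes the proof.
\end{proof}

\end{document}
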